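# Near-Optimality of the Whittle Index Policy for Slowly Varying Partially Observable Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restless multi-armed bandit (RMAB) in which $M$ out of $N$ independent Markov chains are activated in each slot, and only those chains are observed and pay a reward. We prove a guarantee for the Whittle index policy that needs neither indexability nor a large-system limit. Suppose that rewards lie in $[0,1]$, that every chain changes state with probability at most $\varepsilon$ per slot, and that the discount factor is $\beta$. Then the policy loses at most $CN^3(\varepsilon+1-\beta)$ per slot against the optimal policy. The constant $C$ is absolute: it does not depend on $M$, the number of states or the transition structure. The order in $\varepsilon$ is sharp. It is the square of the typical loss caused by partial observability itself, and it is attained although the duality gap of Whittle's relaxation need not vanish. We also give a closed-form index with a guarantee of the same order for a broad class of chains, and we show that the linearized index of Liu (2025) can earn only an $O(1/N)$ fraction of the optimum on three-state arms.

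## 1. Introduction

Since Thompson (1933), bandit problems have modeled the conflict between using the option that looks best and learning about the others. When the options change over time, this conflict never ends. A radio that has found a good channel must still leave it occasionally to see whether another has become better. Index policies settle the conflict by scoring each option separately. We ask how much this separation costs.

### 1.1. Gittins Index and Whittle Index

If one arm is played at a time and the others stay frozen, the separation costs nothing (Gittins 1979). Whittle (1988) allowed unplayed arms to move. He relaxed the activation constraint and ranked states by the subsidy for passivity at which the two actions tie. The relaxed problem is solved by this ranking under a monotonicity property called indexability.

The standard justification of the resulting policy is due to Weber and Weiss (1990). It lets $N$ and $M$ grow in proportion, and it assumes both indexability and a globally attracting fluid equilibrium.

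### 1.2. Partial Observability and Small Systems

In our model an arm reveals its state only when activated. For two-state arms, Liu and Zhao (2010) proved indexability and found the index in closed form. Liu (2025) considered $K>2$ states, proved indexability for $\beta\le1/2$, and for general $\beta$ constructed an approximate index by linearizing the decision boundary. That paper reports nearly optimal performance with $M=1$, $N=7$ and $\beta=0.9999$. It lists the duality gap and the choice of threshold function as open topics.

Large-system theory does not cover such systems. With $M$ and $N$ fixed, the relaxation can exceed the optimum by a constant per slot, so a proof of near-optimality needs a different upper bound.

### 1.3. Main Results

Let $\varepsilon$ bound the probability that an arm changes state in one slot, and put $\delta=1-\beta(1-\varepsilon)$.

First, we show that the decision boundary of every arm lies in a slab $0\le\omega\rho_m\le\delta$. We also prove an approximate form of indexability that holds for all arms (Lemmas 1 and 5).

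Second, we prove that over every horizon $T$ the Whittle index policy is within

$$C\min\{N^3(1+\delta T),\ N(1+\sqrt\delta\,T)\}$$

of the optimal total reward (Theorem 1). For fixed $N$ and $1-\beta\le\varepsilon$, it therefore loses a bounded amount in every $1/\varepsilon$ slots. The theorem also determines the optimal value, and hence the duality gap, up to $CN^3\delta$ per slot.

Third, we give an explicit index that is computable in $O(K)$ operations. It has a guarantee of the same order when every state can jump directly to a best state (Theorem 2).

Last, we show that the order $\delta$ cannot be improved (Theorem 3) and that the linearized index has no such guarantee (Theorem 4).

### 1.4. Related Work

For a fixed number of arms, index or myopic policies are known to be optimal for identical arms under structural conditions (Ahmad et al. 2009, Liu and Zhao 2010, Ouyang and Teneketzis 2014). For heterogeneous, positively correlated two-state arms, Guha et al. (2010) showed that a modified Whittle policy is a 2-approximation. Ouyang et al. (2016) treated many two-state arms under a recurrence condition. For $K>2$, Liu and Jia (2026) showed, assuming indexability, that a $t$-step refinement of the linearized index converges to the Whittle index. Niño-Mora (2023) surveys the area. We know of no earlier asymptotic optimality theorem for the Whittle policy in this model with a fixed number of heterogeneous arms, even for $K=2$.

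In other models, index policies have been analyzed at fixed system size for rested bandits on parallel machines (Glazebrook and Wilkinson 2000) and for queues in light and heavy traffic (Larrañaga et al. 2015). Slivkins and Upfal (2008) studied slowly moving Brownian arms against a full-information benchmark. The square-root spacing of inspections behind our closed-form index is classical (Keller 1974).

Our proofs use three familiar devices:

- accounting with single-arm value functions, as in Guha et al. (2010);
- upper bounds obtained by revealing extra information (Brown et al. 2010);
- multipliers that depend on an exogenous process (Brown and Zhang 2022).

Here the multiplier depends on the hidden states of the arms themselves, and most of the work goes into controlling that dependence. All proofs are collected in the e-companion.

## 2. RMAB Formulation and the Single-Armed Problem

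### 2.1. Beliefs and Objectives

The arms are independent finite Markov chains $S_n(t)$, $n=1,\dots,N$, with transition matrices $P^{(n)}$ and arbitrary initial distributions. In each slot the player activates $M<N$ arms, using past observations and possibly private randomness. An activated arm $n$ in state $i$ reveals that state and pays $B_{n,i}\in[0,1]$. Actions do not affect the chains.

The belief $\omega_n(t)$ is the conditional law of $S_n(t)$, written as a row vector. We drop $n$ when discussing one arm. If the arm is activated and found in state $i$, its next belief is $p_i$, the $i$th row of $P$. If it is passive, its next belief is $\omega P$. Thus an arm last seen in state $i$, $a$ slots ago, has belief $e_iP^a$. We call $a$ its *age*.

Let $J_T(\pi)$ be the expected total reward of policy $\pi$ in slots $1,\dots,T$. Let $V(\pi)$ be its expected reward with discount factor $\beta\in(0,1)$. The optimal values are $J_T^*$ and $V^*$.

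Fix $\varepsilon$ such that $p^{(n)}_{ii}\ge1-\varepsilon$ for all $n$ and $i$, and define

$$\delta=1-\beta(1-\varepsilon),\qquad \tau=\lfloor 1/(10\delta)\rfloor .$$

Then $\max\{\varepsilon,1-\beta\}\le\delta\le\varepsilon+1-\beta$. We assume $\delta\le1/200$, since our optimality bounds are trivial otherwise. Hence $\delta\tau\le0.1$ and $1/\tau\le11\delta$.

Norms are maximum norms, and vector inequalities are componentwise. The letter $C$ denotes constants that may change between lines. They are absolute unless a dependence is stated.

### 2.2. Whittle Index and Local Reward Rates

A subsidy $m\in[0,1]$ for passivity is equivalent to a charge $m$ per activation. The optimal discounted reward of one arm, net of charges, satisfies

$$v_m(\omega)=\max\{\omega g_m,\ \beta v_m(\omega P)\},\qquad g_m(i)=B_i-m+\beta v_m(p_i). \tag{1}$$

The advantage of activation is $\Delta_m(\omega)=\omega g_m-\beta v_m(\omega P)$. It is continuous in $m$, with $\Delta_0(\omega)=\omega B\ge0$ and $\Delta_1(\omega)=\omega B-1\le0$. We call its smallest zero $W(\omega)$ the *Whittle index*. For an indexable arm this is the usual definition.

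Put $G=\beta P$ and define the column vectors

$$\rho_m=(I-G)g_m,\qquad H_{m,t}=\sum_{s=0}^{t-1}G^s\rho_m,\qquad F_{m,t}=H_{m,t}-(B-m),$$

$$c_m=(B-m)^+,\qquad d_m=(m-B)^+,\qquad \gamma_m=c_m-\rho_m .$$

The *loss* of action $u\in\{0,1\}$ is $\ell_m(\omega,0)=\Delta_m(\omega)^+$ or $\ell_m(\omega,1)=\Delta_m(\omega)^-$. Write $\phi_m(\omega)=v_m(\omega)-\omega g_m=\Delta_m(\omega)^-$. The next belief $\omega'$ has mean $\omega P$ under both actions, so (1) gives

$$u(\omega B-m)=\omega\rho_m-\ell_m(\omega,u)+\phi_m(\omega)-\beta\,\mathbb E\,\phi_m(\omega'). \tag{2}$$

Thus $\rho_m(i)$ is the net reward rate attributable to hidden state $i$. Under full observation this rate would be $c_m(i)$, so $\gamma_m(i)$ is the rate at which partial observability costs reward.

### 2.3. Structure of the Single-Armed Problem

**Lemma 1.** For all $m,m'\in[0,1]$ and all beliefs $\omega$:

1. $\Delta_m(\omega)=\inf_{t\ge1}\omega H_{m,t}\ge\omega B-m$, and $\inf_{t\ge1}F_{m,t}(i)=0$ for each $i$. Moreover $H_{m,t}\ge-1$, $\|\rho_m\|\le1$ and $-\delta\le\gamma_m\le d_m$. Both $\ell_m$ and $\phi_m$ take values in $[0,1]$.
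2. $\Delta_m(\omega)\le\omega\rho_m\le\Delta_m(\omega)^++\delta$.
3. $H_{m,t}-H_{m',t}\le t(m'-m)^++2$ for all $t$, and $H_{m,t}\ge0.9\,t\,c_m-2$ for $t\le\tau$.

**Lemma 2.** For all $m,m'\in[0,1]$ and all states $i$,

$$\gamma_m(i)\le2\sqrt{\delta d_m(i)}+\delta,\qquad \|\gamma_m\|\le C\big(\sqrt{\delta\|c_m\|}+\delta\big),$$

$$\|\gamma_m-\gamma_{m'}\|\le C\big(\sqrt{\delta|m-m'|}+\delta\big).$$

**Remark.** By Lemma 1, the boundary $\{\Delta_m=0\}$ lies in the slab $0\le\omega\rho_m\le\delta$. This supports the idea of linearizing the boundary, but the normal vector is $\rho_m$, whereas Liu (2025) uses $B$. The difference matters because every negative entry of $\rho_m$ is $O(\sqrt\delta)$. A poor state costs little, since the arm can be put down as soon as that state is seen.

The next lemma says that the reward rate of an unobserved arm is nearly increasing and nearly superadditive.

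**Lemma 3.** Fix $m$ and $\omega$, and let $f(s)=\omega G^s\rho_m$. For $0\le s\le a\le\tau$, put $e=\delta(2+\omega H_{m,a})$. Then

$$f(s)\le f(a)+e,\qquad f(s)+0.9\big(f(a-s)-f(0)\big)\le f(a)+e,$$

$$\omega H_{m,a}\le2af(a)^++1 .$$

## 3. Approximate Indexability and Near-Optimality

### 3.1. Admissible Indices

Our analysis covers the Whittle index and suitable approximations of it.

**Definition 1.** Let $\kappa\ge1$. An index with values in $[0,1]$ is *$\kappa$-admissible* if its value $w$ and the current belief $\omega$ always satisfy $\omega\rho_w\le\kappa\delta$, and if, for an arm last seen in state $i$ with age $a\le\tau$, they also satisfy

$$\omega\rho_w\ge-\kappa\delta,\qquad F_{w,a}(i)\le\kappa\delta a .$$

**Lemma 4.** Any index with values $w\in[0,1]$ satisfying $|\Delta_w(\omega)|\le\delta$ is 6-admissible. In particular, the Whittle index is 6-admissible for every arm.

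Thus any zero of $\Delta_m(\omega)$ found by bisection may be used, whether or not it is unique.

**Lemma 5.** Let $w_a$ be a $\kappa$-admissible index of an arm last seen in state $i$ with age $a$. For $1\le a'\le a\le\tau$ and $m\in[0,1]$, with $C$ depending only on $\kappa$,

$$B_i-C\delta\le w_a\le B_i+C\delta a^2,\qquad w_a-w_{a'}\le C\delta a(a-a'), \tag{3}$$

$$F_{m,a}(i)\le C\Big[\delta a+a(m-w_a)^++\sum_{s=1}^{a-1}(w_s-m)^+\Big]. \tag{4}$$

**Remark.** The quantity $F_{m,a}(i)$ is the discounted loss from waiting until age $a$ and then activating (see EC.6). Under indexability it vanishes when $a$ is the first age at which the Whittle index reaches $m$. By (4), at that age it is $O(\delta a)$ for every arm, provided $a\le\tau$.

### 3.2. Performance of the Index Policy

For a joint state $x=(x_1,\dots,x_N)$, let $\lambda(x)$ be the $M$th largest of the rewards $B_{n,x_n}$. Define

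$$D(x,m)=Mm+\sum_{n=1}^N\rho_{n,m}(x_n),\qquad J_T^\circ=\sum_{t=1}^T\mathbb E\,D\big(S(t),\lambda(S(t))\big).$$

The number $J_T^\circ$ does not depend on the policy. Let $J_T^{\rm full}\ge J_T^*$ be the expected reward of a player who sees all current states and takes the $M$ largest rewards.

**Theorem 1.** Give every arm a $\kappa$-admissible index, for example its Whittle index. Let $\pi^W$ activate the $M$ arms with the largest indices, breaking ties arbitrarily. There is a constant $C$, depending only on $\kappa$, such that for all initial beliefs and all $T$,

$$J_T^\circ-CN^3(1+\delta T)\ \le\ J_T(\pi^W)\ \le\ J_T^*\ \le\ J_T^\circ+CN^2(1+\delta T), \tag{5}$$

$$J_T^{\rm full}-J_T(\pi^W)\le CN(1+\sqrt\delta\,T). \tag{6}$$

Consequently,

$$(1-\beta)\big(V^*-V(\pi^W)\big)\le C\min\{N^3\delta,\ N\sqrt\delta\}. \tag{7}$$

**Remark**

- *Average reward.* An index computed with any $\beta\ge1-\varepsilon$ gives a long-run average reward within $CN^3\varepsilon$ of the optimum. No irreducibility is needed.
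- *Scale of the error.* By (5), partial observability costs the optimal player $\mathbb E\sum_n\gamma_{n,\lambda(S)}(S_n)$ per slot, up to $O(N^3\delta)$ in the long run. This cost is typically of order $\sqrt\delta$; see (EC.12). The index policy matches the optimum in both the constant term and the $\sqrt\delta$ term.
- *Duality gap.* Since $v_m(\omega)=\sum_{s\ge0}\omega G^s\rho_m+\phi_m(\omega)$, Whittle's Lagrangian bound equals $\min_{m\in[0,1]}\sum_t\beta^{t-1}\mathbb E D(S(t),m)$ up to an additive $N$. Up to $O(N^3\delta)$ per slot, the duality gap is therefore the cost of using a constant multiplier in place of $\lambda(S(t))$. For example, take two stationary symmetric arms with rewards $0$ and $1$, and $M=1$. As $\delta\to0$, the bound tends to $1$ per slot and the optimum to $3/4$.
- *Large systems.* By (6), failure of indexability or of the global attractor property can cost only $O(\sqrt\delta)$ per arm per slot in the long run.

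### 3.3. A Closed-Form Index

Order the states so that $B_0\le\dots\le B_{K-1}$. For an arm last seen in state $i$ with age $a$, let $\widetilde W(i,a)$ be the unique solution $m$ of

$$m=B_i+\frac{a^2}{2}\sum_jp_{ij}(B_j-m)^+ .$$

Explicitly,

$$\widetilde W(i,a)=\max_{0\le k\le K}\ \frac{2B_i+a^2\sum_{j\ge k}p_{ij}B_j}{2+a^2\sum_{j\ge k}p_{ij}} . \tag{8}$$

An arm that has never been observed receives the index $B_{K-1}$.

**Theorem 2.** Suppose that $p_{i,K-1}\ge\mu\delta$ for all $i<K-1$, where $\mu>0$. Then $\widetilde W$ is $\kappa$-admissible with $\kappa$ depending only on $\mu$. If every arm satisfies this condition, Theorem 1 applies to the following algorithm.

**Algorithm 1 (closed-form index policy).** In each slot:

1. Evaluate (8) for every arm from its last observed state and its age, using $B_{K-1}$ for an arm not yet observed.
2. Activate the $M$ arms with the largest values.
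3. Record their states and set their ages to 1. Increase all other ages by 1.

Each slot takes $O(NK)$ operations. No first crossing time or matrix inverse is needed.

## 4. Comparison of Policies

### 4.1. Comparison to the Optimal Policy

The order of Theorem 1 is attained by two arms with two states each.

**Theorem 3.** There are absolute constants $\alpha,c>0$ with the following property. For every sufficiently small $\varepsilon$ there is an instance with $N=K=2$ and $M=1$ such that, for all $\beta\ge1-\alpha\varepsilon$, the Whittle index policy satisfies

$$(1-\beta)\big(V^*-V(\pi^W)\big)\ge c\,\delta .$$

### 4.2. Comparison to the Linearized and Myopic Policies

The approximate index $\hat W(\omega)$ of Liu (2025) is the subsidy at which the two actions tie at $\omega$, given that the arm is afterwards activated exactly at beliefs $\omega'$ with $\omega'B>\omega B$.

**Theorem 4.** For every $N\ge7$ and $\varepsilon\in(0,1)$ there is an instance with $M=1$, at most three states per arm and stationary initial beliefs, with the following property. For every $\beta$, both the policy based on $\hat W$ and the myopic policy earn $6/N$ per slot, whereas the Whittle index policy satisfies

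$$(1-\beta)V(\pi^W)\ge0.6-CN\sqrt\delta .$$

The linearized rule keeps playing any state whose reward is above average. It therefore undervalues an arm whose worth lies in a rare excellent state.

## 5. Conclusion and Future Work

For slowly varying arms, the Whittle index policy is nearly optimal with any fixed number of arms, any number of hidden states and no indexability assumption. Its loss has the sharp order $\delta$ per slot. Letting the multiplier follow the $M$th best hidden reward closes the duality gap to the same order.

The bounds are informative only for small $\delta$, so they do not explain experiments with rapidly mixing arms. We have not optimized the constants and do not claim that the exponent of $N$ is best possible. It remains open whether $N^3$ can be replaced by $N$, whether the loss is $o(\delta)$ for generic arms, and whether Theorem 1 survives observation errors.

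---

# E-Companion: Proofs of Lemmas and Theorems

We omit the subscript $m$ when it is fixed. Write $G=(1-\delta)I+\delta Q$. The matrix $Q$ is nonnegative, has row sums at most 1 and commutes with $G$. Both $G^s$ and $P^s$ have diagonal entries at least $1-\delta s$ and row sums at most 1. We repeatedly use

$$\|G^sz-z\|\le2\delta s\|z\|,\qquad H_{s+t}=H_s+G^sH_t,\qquad \beta^s\ge0.9\quad(s\le\tau).$$

## EC.1. Proof of Lemma 1

*Part 1.* Iterating (1) gives $\beta v(\omega P)=\sup_{t\ge1}\omega G^tg$. Since $H_t=g-G^tg$, we get $\Delta(\omega)=\inf_{t\ge1}\omega H_t$.

At belief $e_i$ both actions lead to $p_i$, so $\Delta(e_i)=B_i-m$. Hence $\inf_{t\ge1}F_t(i)=0$. In particular $H_t\ge B-m\ge-1$ for $t\ge1$, and $\Delta(\omega)\ge\omega B-m$.

By the definition of $g$,

$$\rho(i)=B_i-m+\beta\phi(p_i),\qquad 0\le\phi(p_i)\le(m-p_iB)^+\le\min\{m,\ d(i)+\delta\}. \tag{EC.1}$$

This gives the bounds on $\rho$ and $\gamma$. Finally, $-1\le\Delta(\omega)\le\omega H_1=\omega\rho\le1$, which bounds $\ell$ and $\phi$.

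*Part 2.* Only the upper bound remains, and we may assume $\omega\rho\ge\delta$. From $H_{t+1}=\rho+GH_t$ and $QH_t\ge-1$,

$$\omega H_{t+1}\ge\omega\rho-\delta+(1-\delta)\,\omega H_t .$$

By induction, $\omega H_t\ge\omega\rho-\delta$ for all $t\ge1$. Hence $\Delta(\omega)\ge\omega\rho-\delta$.

*Part 3.* Let $v_{m,t}(i)$ be the optimal discounted net reward over $t$ slots from belief $e_i$. Summing (2) shows that every policy earns at most $H_{m,t}(i)+1$, and that a policy with zero losses earns at least $H_{m,t}(i)-1$. Thus $\|v_{m,t}-H_{m,t}\|\le1$. The first claim follows from $v_{m,t}-v_{m',t}\le t(m'-m)^+$.

If $c(i)>0$, activating until the arm is first seen outside $i$ earns at least $0.9\,t\,c(i)-1$ for $t\le\tau$. This proves the second claim, which is immediate when $c(i)=0$. ∎

**A dichotomy.** Fix $i$ and $a\ge1$, and let $f(s)=G^s\rho(i)$, so that $F_{s+1}(i)-F_s(i)=f(s)$. Exactly one of two cases occurs at age $a$.

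- **Case I:** $F_k(i)=0$ for some $1\le k\le a$. Then $F_a(i)\le\sum_{s=1}^{a-1}f(s)^+$.
- **Case II:** there is no such $k$. Then $\inf_{t>a}F_t(i)=0$, so $F_a(i)=-\beta^a\Delta(e_iP^a)$. By Lemma 1, $F_a(i)\le1$ and $f(a)\le\delta$.

## EC.2. Proof of Lemma 2

*Step 1.* If $d(i)=0$, then $\gamma(i)\le0$. Otherwise $\rho(i)=-\gamma(i)$, so

$$|F_t(i)-d(i)+t\gamma(i)|\le\delta t^2 .$$

As $F_t(i)\ge0$, taking $t=\lceil\sqrt{d(i)/\delta}\rceil$ proves the first bound. If $F_t(i)=0$, the same inequality gives $d(i)\le2t\sqrt{\delta d(i)}+2\delta t^2$. Hence

$$F_t(i)=0\ \Longrightarrow\ d(i)\le8\delta t^2. \tag{EC.2}$$

*Step 2.* For $t\ge1$ we have

$$F_t=d+\sum_{s=1}^{t-1}G^sc-\sum_{s=0}^{t-1}G^s\gamma . \tag{EC.3}$$

If $\|\gamma\|>\delta$, the norm is attained at a state $i$ with $\gamma(i)>0$, and therefore $c(i)=0$. For $t\le\tau$, (EC.3) gives $0.8\,t\|\gamma\|\le1+\delta t^2\|c\|$. Taking $t=\min\{\tau,\lceil(\delta\|c\|)^{-1/2}\rceil\}$ proves the second bound.

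*Step 3.* Let $\eta=|m-m'|>0$ and $z=\gamma_m-\gamma_{m'}$. After exchanging $m$ and $m'$ if necessary, $z(i)=\|z\|$ for some $i$. If $B_i\ge m$, then $z(i)\le\delta$. Otherwise $c_m(i)=0$, and (EC.3) together with $F_{m,t}(i)\ge0$ yields

$$0.8\|z\|\le\frac{F_{m',t}(i)+\eta}{t}+\eta\delta t\qquad(1\le t\le\tau). \tag{EC.4}$$

Apply the dichotomy for $m'$ at age $t_1=\min\{\tau,\lceil(\delta\eta)^{-1/2}\rceil\}$. In Case II, use (EC.4) with $t=t_1$.

In Case I, $F_{m',k}(i)=0$ for some $k\le t_1$. If $k\ge\sqrt{\eta/\delta}$, use (EC.4) with $t=k$. If $k<\sqrt{\eta/\delta}$, then (EC.2) gives $d_m(i)\le d_{m'}(i)+\eta\le9\eta$. Step 1 then gives $z(i)\le6\sqrt{\delta\eta}+2\delta$. ∎

## EC.3. Proof of Lemma 3

Let $t=a-s$. Since $(G^t-I)\rho=(G-I)H_t$,

$$f(a)-f(s)=\delta\,\omega QG^sH_t-\delta\,\omega G^sH_t . \tag{EC.5}$$

Here $\omega G^sH_t=\omega H_a-\omega H_s\le\omega H_a+1$ and $QG^sH_t\ge-1$. This proves the first inequality. Summing it over $s<a$ gives $\omega H_a\le af(a)+0.1(2+\omega H_a)$, which implies the third.

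Because $H_t+1\ge0$, we have $G^sH_t\ge0.9H_t-0.1$. Therefore

$$\delta\,\omega QG^sH_t\ge0.9\,\delta\,\omega QH_t-0.1\delta\ge0.9\big(f(t)-f(0)\big)-\delta .$$

The last step uses $\delta\,\omega QH_t=f(t)-f(0)+\delta\,\omega H_t$. Substituting into (EC.5) proves the second inequality. ∎

## EC.4. Proof of Lemma 4

Lemma 1 gives $-\delta\le\omega\rho_w\le2\delta$. Let $\omega=e_iP^a$ with $a\le\tau$, and apply the dichotomy at subsidy $w$.

In Case II, $F_{w,a}(i)\le|\Delta_w(\omega)|\le\delta$. In Case I, Lemma 3 applied to $e_i$ gives $H_{w,a}(i)\le2$, and then $f(s)\le6\delta$ for $s\le a$. Hence $F_{w,a}(i)\le6\delta a$. ∎

## EC.5. Proof of Lemma 5

Write $f_m(s)=G^s\rho_m(i)$, and abbreviate $F_{m,a}(i)$ to $F_{m,a}$.

*Step 1. An equation for the index.* Define

$$Y_m(a)=\delta\sum_{s=0}^{a-1}(QG^sH_{m,a-s})(i)=\delta\sum_{r=0}^{a-1}(r+1)(QG^r\rho_m)(i).$$

The second expression controls the dependence on $a$. The first, with Lemma 1(3), controls the dependence on $m$:

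$$|Y_m(a)-Y_m(a')|\le\delta a(a-a'),\qquad Y_m(a)-Y_{m'}(a)\le a(m'-m)^++2\delta a. \tag{EC.6}$$

The first bound also holds for $a'=0$, where $Y_m(0)=0$. Summing (EC.5) over $s<a$ with $\omega=e_i$ gives

$$af_m(a)-F_{m,a}+E_m=B_i-m+Y_m(a),\qquad -\delta a\le E_m\le\delta a(F_{m,a}+2), \tag{EC.7}$$

where $E_m=\delta\sum_{s<a}G^sH_{m,a-s}(i)$. At $m=w_a$, admissibility makes the left side $O(\delta a)$. Thus

$$|w_a-B_i-Y_{w_a}(a)|\le C\delta a. \tag{EC.8}$$

*Step 2. Proof of (3).* The bound $w_a\le B_i+C\delta a^2$ follows from (EC.6) and (EC.8). If $a'<a$ and $w_a>w_{a'}$, then $Y_{w_a}(a')-Y_{w_{a'}}(a')\le2\delta a'$. Subtracting (EC.8) at the two ages gives $w_a-w_{a'}\le C\delta a(a-a')$.

At subsidy $w_a$, Lemma 3 gives $H_{w_a,a}(i)\le C$ and then $f_{w_a}(0)\le C\delta$. Hence $B_i-w_a\le\rho_{w_a}(i)\le C\delta$.

*Step 3. A low index implies a low reward rate.* Fix $m$, and put $\xi_a=\delta+(w_a-m)^+$. Combining (EC.6)–(EC.8) gives

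$$af(a)\le F_a+Ca\xi_a,\qquad 0.9F_a\le af(a)+Ca\big(\delta+(m-w_a)^+\big). \tag{EC.9}$$

We claim that $f(a)\le C\xi_a$ for every $1\le a\le\tau$. This is immediate in Case II.

In Case I, note that $f(0)\le(B_i-m)^++\delta\le C\xi_a$ by (3). Lemma 3 gives, for $1\le s<a$,

$$0.9\big(f(s)^++f(a-s)^+\big)\le f(a)^++\delta(3+F_a)+C\xi_a .$$

Here we use its second inequality when both terms on the left are positive, and its first inequality otherwise. Summing over $s$ and using $F_a\le\sum_{s=1}^{a-1}f(s)^+$ yields

$$1.7F_a\le af(a)^++Ca\xi_a .$$

Together with the first inequality of (EC.9), this proves the claim.

*Step 4. Proof of (4).* In Case I, $F_a\le\sum_{s=1}^{a-1}f(s)^+\le C\sum_{s=1}^{a-1}\xi_s$. In Case II, use $f(a)\le\delta$ in the second inequality of (EC.9). ∎

## EC.6. Proof of Theorem 1

### Preliminary estimates

Fix a subsidy $m$. A *spell* of an arm is a run of $L\le\tau$ slots in which the arm is passive, except possibly in the last slot. Its beliefs are $\omega_s=\omega_0P^s$ for $0\le s<L$. Let $\ell$ be its total undiscounted loss, and let $q_s(y)=\omega_s\{j:B_j>y\}$.

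**Lemma EC.1.**

1. If $\omega_0=p_i$ and the last slot is active, then $0.9\,\ell\le F_L(i)$.
2. Every spell satisfies $\sqrt\delta\sum_s\omega_s\sqrt c\le C\sqrt{\delta L(1+\ell)}$.
3. If $\omega_0=p_i$ with $B_i\le m$, then

$$\sqrt\delta\sum_s\omega_s\sqrt c\le C\delta L\sqrt{1+\ell},\qquad \sum_s\int_m^1q_s(y)^2\,dy\le C\delta L(1+\ell).$$

*Proof.* Summing (2) over passive slots gives, for $s+t\le L-1$,

$$\sum_{r=0}^{t-1}\beta^r\ell_m(\omega_{s+r},0)=\omega_sH_t+\phi(\omega_s)-\beta^t\phi(\omega_{s+t}). \tag{EC.10}$$

For part 1, take $s=0$ and $t=L-1$, add the discounted loss $\beta^{L-1}\phi(\omega_{L-1})$ of the last slot, and multiply by $\beta$. By (EC.1), the result is $\beta p_iH_{L-1}+\beta\phi(p_i)=F_L(i)$. All discount weights are at least $0.9$.

Next take $t=L-1-s$ and use $H_t\ge0.9\,t\,c-2$ and $\omega_sc\le1$. This gives

$$(L-s)\,\omega_sc\le C(1+\ell).$$

By Cauchy–Schwarz, $\omega_s\sqrt c\le\sqrt{q_s(m)\,\omega_sc}$. Summing over $s$ proves part 2. It also proves the first bound of part 3, where $q_s(m)\le\delta L$.

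For the last bound, set $q_{-1}(y)=0$. For $y\ge m$ we have $q_s(y)-q_{s-1}(y)\le\delta$, so

$$\sum_sq_s^2=\sum_s(L-s)(q_s^2-q_{s-1}^2)\le2\delta\sum_s(L-s)q_s .$$

Integrate over $y$ and use $\int_m^1q_s(y)\,dy=\omega_sc$. ∎

Let $\Phi(x,m)=Mm+\sum_n(B_{n,x_n}-m)^+$. Its right derivative in $m$ is $M-\#\{n:B_{n,x_n}>m\}$. It is minimized at $\lambda=\lambda(x)$, where it equals the sum of the $M$ largest rewards. By Lemma 2,

$$\Big|D(x,m)-D(x,\lambda)-\big[\Phi(x,m)-\Phi(x,\lambda)\big]\Big|\le CN\big(\sqrt{\delta|m-\lambda|}+\delta\big). \tag{EC.11}$$

In both halves of the proof of (5), we divide slots $2,\dots,T$ into *epochs*. The subsidy is constant on each epoch and is known before each slot. After taking expectations in (2), we may replace $\mathbb E\phi_m(\omega')$ by the realized value $\phi_m(\omega')$. The $\phi$ terms of one arm then telescope on an epoch $I$, to a quantity of absolute value at most $1+\delta|I|$. Slot 1 contributes $O(N)$, because $|D|\le2N$.

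### The upper bound in (5)

*Step 1. Extra information.* Fix any policy. Let $\tau'=\lfloor1/(C_1N\delta)\rfloor$, where the absolute constant $C_1\ge10$ is chosen in Step 3. If $\tau'=0$, the bound is trivial.

Reveal all states after slot 1 and after each epoch. Given the revealed state $x$, set $m=\lambda(x)$, and let $Z$ be a set of $M$ arms with the largest rewards at $x$. During the next epoch, reveal the states of the arms in $Z$ after every slot. End the epoch as soon as an activated or revealed arm $n$ is found outside $x_n$, or after $\tau'$ slots.

Every epoch but the last either contains a hidden transition or has length $\tau'$. The expected number of epochs is therefore at most $1+CN\delta T$.

Take beliefs with respect to this larger body of information. Each observation is selected using only earlier observations and private randomness. Hence the arms remain conditionally independent, with beliefs of the form $e_{x_n}(P^{(n)})^{a}$.

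An arm in $Z$ has belief $p_i$ with $B_i\ge m$. For either action $u$,

$$u(p_iB-m)\le B_i-m+\delta\le p_i\rho_m+3\delta .$$

Apply (2) to the other arms. Apart from the $\phi$ terms, the conditional expected reward in slot $t$ is then at most

$$\mathbb E_tD(S(t),m)+3N\delta-\sum_{n\notin Z}\ell_n(t),$$

where $\mathbb E_t$ denotes conditional expectation and $\ell_n(t)$ is the loss of arm $n$.

*Step 2. The error in the multiplier.* With conditional probability at most $N\delta$, some arm in $Z$ has moved. This event contributes at most $4N^2\delta$ to $\mathbb E_t[D(S,m)-D(S,\lambda(S))]$.

Otherwise $\lambda(S)\ge m$, and at most $M-1$ arms in $Z$ have reward above $m$. Let $k(y)$ count the arms outside $Z$ with reward above $y$. Then

$$\lambda(S)-m\le\max_{n\notin Z}c_{n,m}(S_n),$$

$$\Phi(S,m)-\Phi(S,\lambda(S))\le\int_m^1(k(y)-1)^+\,dy\le\int_m^1\binom{k(y)}2dy .$$

Let $q_{n,t}(y)$ be the conditional probability that arm $n$ has reward above $y$. Conditional independence and (EC.11) give

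$$\mathbb E_t\big[D(S,m)-D(S,\lambda(S))\big]\le CN^2\delta+CN\sum_{n\notin Z}\Big(\int_m^1q_{n,t}(y)^2dy+\sqrt\delta\,\omega_n(t)\sqrt{c_{n,m}}\Big).$$

*Step 3. Absorbing the error.* For each $n\notin Z$, cut the epoch after each activation of $n$. Every resulting spell starts from $p_{x_n}$, and $B_{n,x_n}\le m$. By Lemma EC.1(3), its contribution to the last term above is at most $C_1N\delta L(1+\ell)$ for an absolute constant $C_1\ge10$. This fixes $C_1$.

Since $L\le\tau'$, the contribution is at most $C_1N\delta L+\ell$. The terms $\ell$ cancel against the losses in Step 1. What remains is $CN^2\delta$ per slot and $N$ per epoch, which proves the upper bound.

### The lower bound in (5)

No extra information is revealed in this part.

*Step 1. Epochs.* Call an arm *fresh* if it was activated in one of the preceding $\tau$ slots. The *record* lists the fresh arms and their last observed states. For $t\ge2$ there are at least $M$ fresh arms. Let $m$ be the $M$th largest of their recorded rewards.

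Start a new epoch whenever the record changes or the current epoch has lasted $\tau$ slots. Each arm enters or leaves the fresh set at most $2(1+T/\tau)$ times. Every other change of its record requires a separate hidden transition. The expected number of epochs is thus at most $CN(1+\delta T)$.

Fix an epoch $I$. In every slot except possibly its last, all activated arms are fresh and are found in their recorded states.

For each arm, cut $I$ after each of its activations. Call a resulting spell *complete* if it follows an activation in $I$ and ends with another. Each arm has at most two incomplete spells.

*Step 2. The marginal index stays near $m$.* Let $\Lambda_t$ be the smallest index among the activated arms. Every passive arm has index at most $\Lambda_t$. At least $M$ fresh arms have recorded reward at least $m$, so (3) gives

$$\Lambda_t\ge m-C\delta .$$

At most $M-1$ fresh arms have recorded reward above $m$. In each nonfinal slot of $I$ we can therefore mark one activated arm whose recorded reward is at most $m$. Among any $N+1$ consecutive nonfinal slots, some arm is marked twice, the second time with age at most $N$. By (3), that slot satisfies $\Lambda_t\le m+C_0N^2\delta$, where $C_0$ depends only on $\kappa$. Call slots satisfying this inequality *calm*.

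Suppose that the arm marked in slot $t$ ends a complete spell of length $a$. We claim that $\Lambda_t-m\le CN\delta a$. If $a\le N+1$, this follows from (3). Otherwise one of the preceding $N+1$ slots was calm. The arm was passive there, with index at most $m+C_0N^2\delta$. By (3), its index has since risen by at most $C\delta a(N+1)$, which proves the claim.

The claim covers all but at most $N+1$ slots of $I$, and complete spells have total length at most $N|I|$. Hence

$$\sum_{t\in I}(\Lambda_t-m)^+\le N+1+CN^2\delta|I| .$$

*Step 3. Losses.* By Lemma EC.1(1), (4) and $\Lambda_t\ge m-C\delta$, a complete spell has loss at most

$$C\sum_{t\in\text{spell}}\big(\delta+(\Lambda_t-m)^+\big).$$

An incomplete spell of length $L\le N+2$ has loss at most $N+2$. If $L>N+2$, choose a calm slot among the $N+1$ slots before its last, and let $s$ be its offset in the spell. The arm is passive there, with an index $w\le m+C_0N^2\delta$.

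Admissibility and Lemma 3 give $\omega_0H_{w,s}\le C$. Lemma 1(3) then gives $\omega_0H_{m,s}\le C+C_0N^2\delta L$. By (EC.10), the loss before offset $s$ is at most $C+CN^2\delta L$. The remaining slots add at most $N+2$.

Summing over arms and using Step 2, the total loss in $I$ is at most

$$CN^2+CN^3\delta|I| .$$

*Step 4. The error in the multiplier.* Write $\lambda=\lambda(S(t))$. If $\lambda\le m$, then $\Phi(S,m)-\Phi(S,\lambda)\ge m-\lambda$. By (EC.11),

$$D(S,\lambda)-D(S,m)\le CN\sqrt{\delta(m-\lambda)}-(m-\lambda)+CN\delta\le CN^2\delta .$$

Now suppose $\lambda>m$. Let $Z'$ be the set of fresh arms with recorded reward above $m$. Since $|Z'|<M$, some $n\notin Z'$ has $c_{n,m}(S_n)\ge\lambda-m$. Combining the two cases,

$$\mathbb E_t\big[D(S,\lambda)-D(S,m)\big]\le CN^2\delta+CN\sqrt\delta\sum_{n\notin Z'}\omega_n(t)\sqrt{c_{n,m}} .$$

A complete spell of an arm outside $Z'$ satisfies Lemma EC.1(3). Its contribution to the last term is at most

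$$CN\delta L\sqrt{1+\ell}\le\ell+CN^2\delta L .$$

By Lemma EC.1(2), an incomplete spell contributes at most

$$CN\sqrt{\delta L(1+\ell)}\le1+\ell+CN^2\delta L .$$

Thus the losses, the multiplier errors and the $\phi$ terms total at most $CN^2+CN^3\delta|I|$ on each epoch. Summing over epochs and using Step 1 proves the lower bound.

### Proof of (6) and (7)

The sum of the $M$ largest rewards is at most $\Phi(S(t),\Lambda_t)$. The conditional expected shortfall of $\pi^W$ in slot $t$ is therefore at most

$$\sum_{n\text{ passive}}\omega_nc_{n,\Lambda_t}+\sum_{n\text{ active}}\omega_nd_{n,\Lambda_t}.$$

A passive arm has index $w\le\Lambda_t$. By admissibility and Lemma 2, its term is at most $\omega c_w=\omega\rho_w+\omega\gamma_w\le C\sqrt\delta$.

An active arm has index $w\ge\Lambda_t$, so its term is at most $\omega d_w\le1$. If its age is $a\le\tau$, then (3) gives $\omega d_w\le\min\{1,C\delta a^2\}\le C\sqrt\delta\,a$. The bound $C\sqrt\delta\,a$ also holds trivially for $a>\tau$. The first activation of an arm costs at most 1, and its ages at later activations sum to at most $T$. This proves (6).

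Finally, $V(\pi)=(1-\beta)\sum_{T\ge1}\beta^{T-1}J_T(\pi)$ and $1-\beta\le\delta$. Hence (7) follows from (5) and (6). ∎

## EC.7. Proof of Theorem 2

Constants in this proof may depend on $\mu$.

*Step 1. Expansion.* Let $B_i<m<B_{K-1}$, and put $d=m-B_i$ and $z=p_ic_m$. Then $\mu\delta\|c\|\le z\le\delta$, so Lemma 2 gives $\|\gamma\|\le C(\sqrt z+\delta)$.

The linear term in the binomial expansion of $((1-\delta)I+\delta Q)^s$ shows that $G^sc(i)\ge0.9sz$ for $s\le\tau$. By (EC.3),

$$F_t(i)\ge0.45\,z\,t(t-1)-Ct\sqrt z-C\qquad(t\le\tau).$$

Choose $C_2\ge2$ so large that the right side exceeds 1 at $t=\lceil C_2/\sqrt z\rceil$. Put $t_1=\min\{\tau,\lceil C_2/\sqrt z\rceil\}$.

Since $\|G^s-I-s(G-I)\|\le2\delta^2s^2$, we have

$$G^sc(i)=sz+O(\delta s^2z),\qquad G^s\gamma(i)=\gamma(i)+O\big(\delta s(\sqrt z+\delta)\big).$$

Both errors are $O(\delta)$ for $s\le t_1$. Therefore, for $1\le t\le t_1$,

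$$G^t\rho(i)=tz-\gamma(i)+O(\delta),\qquad \frac{F_t(i)}t=\frac dt+\frac{zt}2-\gamma(i)+O(\delta).$$

Apply the dichotomy at age $t_1$. Case II forces $t_1=\tau$ and $F_\tau(i)\le1\le11\delta\tau$. In both cases, then, $F_t(i)\le11\delta t$ for some $t\le t_1$. Hence

$$\gamma_m(i)\ge\sqrt{2dz}-C\delta . \tag{EC.12}$$

*Step 2. Admissibility.* Let $m=\widetilde W(i,a)$ with $B_i<B_{K-1}$. Then $B_i<m<B_{K-1}$ and $d=a^2z/2$.

If $a\le\tau$, then $a\le t_1$, because $a\le\sqrt{2/z}$. Step 1 gives $F_a(i)/a=az-\gamma(i)+O(\delta)$. This quantity is nonnegative, and it is at most $C\delta$ by (EC.12). Thus $F_a(i)\le C\delta a$ and $|G^a\rho(i)|\le C\delta$. Since $G^a\rho(i)=\beta^a\omega\rho$ and $\beta^a\ge0.9$, Definition 1 holds.

If $a>\tau$, then $z\le2/a^2\le200\delta^2$. Hence $\|c\|\le C\delta$ and $\rho\le C\delta$.

In the remaining cases, $B_i=B_{K-1}$ or the arm has never been observed. Then $m=B_{K-1}$ and $c=0$, so $\|\rho\|\le C\delta$ by Lemma 2. When $B_i=m$, also $F_a(i)=H_a(i)\le C\delta a$. ∎

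## EC.8. Proof of Theorem 3

*Step 1. The instance.* Arm 1 has rewards $1/2$ (low) and $1$ (high). It leaves the low state with probability $\varepsilon$ and the high state with probability $\alpha\varepsilon$. Arm 2 has rewards $0$ and $b\le1$, and leaves either state with probability $\alpha\varepsilon$. Both arms start in stationarity.

Apply Lemmas 1 and 2 to arm 2 with its own parameter $\delta_2=1-\beta(1-\alpha\varepsilon)\le2\alpha\varepsilon$. Its index $w$ is always at most $b$. If its good state has probability at least $1/4$, then

$$\delta_2\ge\omega\rho_w\ge\frac{b-w}4-C\big(\sqrt{\delta_2(b-w)}+\delta_2\big).$$

Hence $b-w<A\alpha\varepsilon$ for an absolute constant $A\ge1$. Choose

$$\alpha=\frac1{360A},\qquad b=\frac{1+\varepsilon}2+A\alpha\varepsilon .$$

*Step 2. The policy.* Just after arm 1 is seen low, its expected reward is $m_0=(1+\varepsilon)/2$. At subsidy $m_0$, both rows of its transition matrix have expected reward at least $m_0$. So (EC.1) gives $\rho_{m_0}=B-m_0$, and Lemma 1 shows that the index at this belief is exactly $m_0$.

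At every other reachable belief, its index is at least its expected reward. That reward is at least $1/2+\varepsilon(1-\varepsilon)>b$.

Thus arm 2 is activated only just after arm 1 is seen low. It is then certainly activated if its good state has probability at least $1/4$.

*Step 3. Comparison with always activating arm 1.* An activation of arm 2 gains at most $b-m_0=A\alpha\varepsilon$ in conditional expectation. It occurs with probability at most $\alpha$ in any slot. The gains are therefore at most $\alpha\varepsilon/360$ per slot.

Let $L=\lceil1/(\alpha\varepsilon)\rceil$ and $t\ge L+3$. Consider the event that arm 1 is high in slots $t-L-2,\dots,t-2$ and low in slot $t-1$. For small $\varepsilon$ it has probability at least $\alpha\varepsilon/6$.

On this event arm 2 has gone unobserved for more than $L$ slots, so its good state has probability in $[1/4,3/4]$. The policy activates it in slot $t$, and its conditional expected reward is below that of arm 1 by at least $m_0-3b/4\ge1/10$. Since $\beta^{L+2}\ge1/3$ for small $\varepsilon$,

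$$(1-\beta)\big(V^*-V(\pi^W)\big)\ge\frac{\alpha\varepsilon}{180}-\frac{\alpha\varepsilon}{360}\ge\frac{\alpha\delta}{720}. \qquad ∎$$

## EC.9. Proof of Theorem 4

Let $\theta=1/N$. One arm pays the constant reward $6\theta$, which is also its index. Each of the other $N-1$ arms has

$$B=(0,\,4\theta,\,1)^{\top},\qquad \nu=\big(\tfrac12,\ \tfrac12-\theta,\ \theta\big),\qquad P=(1-\varepsilon)I+\varepsilon\mathbf 1\nu ,$$

and starts from its stationary law $\nu$. Here $0<\nu B<3\theta$, and

$$e_iP^aB-\nu B=(1-\varepsilon)^a(B_i-\nu B).$$

The linear threshold through $\nu$ therefore prescribes activation after state 1 or 2 is seen. It prescribes permanent passivity at $\nu$ and after state 0 is seen. With $\sigma=\min\{t:S(t)=0\}$, indifference at $\nu$ gives

$$\hat W(\nu)=\frac{\mathbb E\sum_{t\le\sigma}\beta^{t-1}B_{S(t)}}{\mathbb E\sum_{t\le\sigma}\beta^{t-1}} .$$

By induction, given $\sigma\ge t\ge2$, the state $S(t-1)$ has law $\nu$ conditioned on $\{1,2\}$. Hence $\mathbb E[B_{S(t)}\mid\sigma\ge t]\le2\nu B$ for all $t$, and $\hat W(\nu)<6\theta$.

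Unobserved beliefs remain at $\nu$. Both the linearized policy and the myopic policy therefore choose the constant arm forever.

The full-information reward per slot is at least $1-(1-1/N)^{N-1}\ge0.6$. Averaging (6) over $T$ with weights $(1-\beta)\beta^{T-1}$ completes the proof. ∎
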